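# Ordering by number of wins has the best approximation guarantee among low degree ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Coppersmith, Fleischer and Rudra proved that sorting a tournament by indegree approximates the minimum feedback arc set within a factor of exactly 5. We ask whether a better formula can replace the indegree. A *rating* gives every vertex a real number, in a way that does not depend on the names of the vertices. Its *degree* is its degree as a polynomial in the edge indicators.

We show that on $n$-vertex tournaments, with ties broken arbitrarily, no rating of degree $o(n^{1/3})$ has an approximation guarantee of $5-\epsilon$ for any constant $\epsilon>0$. The coefficients are unrestricted. If the rating strictly and correctly orders the top two vertices of the transitive tournament, the bound holds for every tie-breaking rule. In the other direction, we construct a rating of degree $O(\sqrt n\log n)$ with a guarantee of $5-\delta$ on unweighted tournaments, for a very small absolute constant $\delta>0$.

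## 1 Introduction

After a round robin, the simplest league table lists the players by their number of wins. A familiar complaint is that a win over the champion then counts the same as a win over the weakest player, and many formulas have been proposed in response. One can add up the wins of the opponents a player has beaten (the Sonneborn–Berger score), iterate this step [10], take a discounted sum of the iterates [9], or run a random walk that moves from losers to winners [5]. We show that a large class of such formulas cannot improve on the worst case guarantee of counting wins.

A *tournament* has exactly one of the edges $u\to v$ and $v\to u$ for each pair of vertices. An edge is a *backedge* of an ordering if it goes from a later vertex to an earlier one. FAS-TOURNAMENT asks for an ordering with the fewest backedges. Coppersmith, Fleischer and Rudra [4] showed that INCR-INDEG, which sorts the vertices by indegree, is a 5-approximation, and that its ratio approaches 5 under every tie-breaking rule. Better guarantees are available by other means: Ailon, Charikar and Newman [1] obtain 3 by random pivoting, and Kenyon-Mathieu and Schudy [11] give a PTAS. Our question concerns algorithms that evaluate a formula at each vertex and then sort.

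The earlier worst case bounds we know for such algorithms treat one formula at a time. Besides [4], the closest work is by Freund and Williamson [7]. They showed that the Markov chain methods of Dwork et al. [5] have no constant guarantee for rank aggregation, and that the chain MC4 reduces to counting wins when its restart probability is very close to 1. Kunisky, Spielman and Yu [12] proved that counting wins attains the optimal recovery threshold, up to constants, in a planted random model. Ghosh et al. [8] characterized the problems that can be solved from the indegrees alone. The formulas we consider may depend on the entire tournament.

Our main result (Theorem 1) is that the ratio $5-\epsilon$ is exceeded by every rating of degree at most $c_\epsilon n^{1/3}$. It holds for all tie-breaking rules, provided the rating strictly and correctly orders the top two vertices of the transitive tournament. The indegree has degree 1, so raising the degree from 1 to $o(n^{1/3})$ gains nothing asymptotically. The theorem covers polynomials in walk counts and rooted subgraph counts up to this degree. By approximation it also covers Katz's index and MC4 with a constant restart probability.

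The proof shows that a low degree rating with a good guarantee must, somewhere, count wins. We find a place in a nearly transitive tournament where many copies of the example from [4] can be inserted, so that the rating sorts each copy by indegree. The difficulty is that the coefficients are arbitrary. Terms that vanish on transitive tournaments may dominate everywhere else, so one cannot simply linearize at a transitive tournament. We choose the place by an extremal argument instead. The analytic tools are those of the polynomial method [13, 14].

Some bound on the degree is necessary. Theorem 2 gives a rating of degree $O(\sqrt n\log n)$ whose guarantee on unweighted tournaments is a constant slightly below 5. Thus the least degree at which the factor 5 can be improved by a small constant lies between $\Omega(n^{1/3})$ and $O(\sqrt n\log n)$.

Section 2 collects notation and known facts. Section 3 proves the lower bound, and Section 4 constructs the better rating. Section 5 lists open questions.

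## 2 Preliminaries

Tournaments are unweighted unless stated otherwise. We say that $u$ *beats* $v$, and set $w_{uv}=1$, if $u\to v$. Otherwise $w_{uv}=0$. The indegree of $v$ is $\operatorname{In}(v)=\sum_u w_{uv}$. The least number of backedges in an ordering of $T$ is $\mathrm{OPT}(T)$.

A *rating* $s$ on $n$ vertices assigns a real number $s_v(T)$ to each vertex $v$ of each $n$-vertex tournament $T$, and is invariant under isomorphisms. As with the indegree, small values are good. It has *degree* at most $d$ if each $s_v$ agrees on all tournaments with a polynomial of degree at most $d$ in the $w_{xy}$.

Let $\gamma=\gamma(s)$ be the rating of the second vertex of the transitive tournament minus that of the first. When $\gamma>0$, an ordering *follows* $s$ if it puts $u$ before $v$ whenever $s_v-s_u>\gamma/4$. Every ordering sorted by $s$ follows $s$.

We use two results of Coppersmith, Fleischer and Rudra.

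**Fact 1** ([4, Theorem 2]). *For every $\epsilon>0$ there is a tournament $X$ with $\mathrm{OPT}(X)\ge1$ such that every ordering of $X$ by nondecreasing indegree has at least $(5-\epsilon)\mathrm{OPT}(X)$ backedges.*

**Fact 2** ([4, Lemma 1]). *Let $w'$ be nonnegative weights on the vertices $0,\dots,n-1$ with $w'_{uv}+w'_{vu}=1$ for $u\ne v$. Then $\sum_v\big|v-\sum_{u\ne v}w'_{uv}\big|\le2\sum_{u>v}w'_{uv}$.*

We also use *symmetrization* [13]. If $f$ has degree at most $k$ on $\{0,1\}^m$, then its average over the points with exactly $t$ ones is a polynomial in $t$ of degree at most $k$.

Part (a) of the next lemma is a version of an inequality from [6, 15], and part (b) is standard. A proof is included in Appendix A.

**Lemma 1** *Let $p$ be a real polynomial of degree at most $k$, where $k\ge1$.*

*(a) If $L\ge8k^2$ is an integer and $|p(t)|\le M$ for $t=2,3,\dots,L$, then $|p(x)-p(y)|\le4k^2M|x-y|/L$ for all real $x,y\in[0,L]$.*

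*(b) If $q>0$ and $|p(t)|\le M$ for $t=0,q,\dots,kq$, then $|p(x)|\le M\big(2ex/(kq)\big)^k$ for all $x\ge kq$.*

## 3 A lower bound for low degree ratings

This section is devoted to the following theorem.

**Theorem 1** *For every $\epsilon>0$ there is $c>0$ with the following property. Let $1\le d\le cn^{1/3}$, and let $s$ be a rating on $n$ vertices of degree at most $d$ with $\gamma(s)>0$. Then there is an $n$-vertex tournament $T$ on which every ordering that follows $s$ has more than $(5-\epsilon)\mathrm{OPT}(T)$ backedges.*

If $\gamma(s)\le0$, then some ordering sorted by $s$ has a backedge on the transitive tournament. This gives the first corollary below. The second is verified in Appendix B, where the two methods are defined.

**Corollary 1** *For every constant $\epsilon>0$, sorting by a rating of degree $o(n^{1/3})$, with ties broken arbitrarily, is not a $(5-\epsilon)$-approximation for FAS-TOURNAMENT.*

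**Corollary 2** *Fix $0<\alpha<1$ and $\epsilon>0$. Neither Katz's index with attenuation $\alpha/n$ nor MC4 with restart probability $\alpha$ is a $(5-\epsilon)$-approximation for FAS-TOURNAMENT, under any tie-breaking rule.*

We may assume $\epsilon<1$. Let $X^*$ be the tournament given by Fact 1 for $\epsilon/2$, and let $h$ be its number of vertices. Put
$$N=\lceil70/\epsilon\rceil\,d,\qquad J=hN,\qquad\eta=d^2/n .$$
Constants in $O(\cdot)$ depend only on $\epsilon$. We choose $c$ last, so $d\eta=d^3/n$ is as small as we need.

Call $s$ *sound* if every $n$-vertex tournament $T$ has an ordering that follows $s$ and has at most $5\,\mathrm{OPT}(T)$ backedges.

For a tournament $T$ with $m\le n$ vertices, let $T^+$ be obtained by adding a transitive tournament on $n-m$ new vertices, all beaten by every vertex of $T$. For $u,v\in T$ define
$$r_v(T)=(1-m/n)^{20d}\,s_v(T^+),\qquad D_T(u,v)=r_v(T)-r_u(T).$$
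The damping factor is a device from weighted polynomial approximation (see [16]). It will keep our extremal tournaments small enough to leave room for insertions.

A *layout* is a tournament on at most $n$ vertices, together with an ordering and a possibly empty family of disjoint *windows*. A window is a nonempty set of at most $h$ consecutive vertices such that no backedge has exactly one end in it. We use the following terms.

- The *cost* of a layout is the number of backedges outside its windows.
- Its *level* is the total number of vertices in its windows.
- A vertex is *clean* if it lies on no backedge.
- A *link* is a pair of consecutive vertices outside the windows. It is clean if both vertices are.
- To *insert a run* is to put new clean vertices $y_1,\dots,y_t$ at one place in the ordering, without splitting a window. This preserves cost and level.

Note that $D_T$ depends only on the tournament, so we may change the ordering and the windows when estimating it.

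Let $\Gamma_j$ be the maximum of $2^{-\mathrm{cost}(T)}|D_T(u,v)|$ over all layouts $T$ of level at most $j$ and all their links $(u,v)$. Let $G_j\le\Gamma_j$ be the same maximum over clean links. The layout consisting of one forward edge gives
$$G_0\ge(1-2/n)^{20d}\gamma\ge\gamma/2.\tag{1}$$

The proof rests on five lemmas.

**Lemma 2** *Let $T$ be a layout with at most $3n/4$ vertices, cost $b$ and level at most $j$. For $1\le t\le n/4$, let $T_t$ result from inserting a run $y_1,\dots,y_t$ at a fixed place.*

*(a) If $(u,v)$ is a link and the place is not between $u$ and $v$, then*
$$D_{T_t}(u,v)-D_T(u,v)=O(t\eta2^b\Gamma_j).$$
*For a clean link, $\Gamma_j$ can be replaced by $G_j$.*

*(b) Let $u$ and $v$ be the first and last of two, three or four consecutive vertices outside the windows, and let the place be just before $v$. Then*
$$D_{T_t}(u,v)-D_T(u,v)=O\big(t2^b(G_j+\eta\Gamma_j)\big),$$
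$$D_{T_1}(u,v)-D_T(u,v)=D_{T_2}(y_1,y_2)+O(\eta2^b\Gamma_j).$$

**Lemma 3** *A layout attaining $\Gamma_j$ or $G_j$ has at most $n/2$ vertices. If $j=0$, its cost is less than $7d$.*

**Lemma 4** *We have $\Gamma_J\le2\Gamma_0$ and $G_J\le2G_0$. In a layout with at most $3n/4$ vertices, cost $b$ and level at most $J$, deleting all vertices of all windows changes the value of $D$ on a clean link by $O(d\eta2^bG_0)$.*

**Lemma 5** *If $s$ is sound, then $\Gamma_0=O(dG_0)$.*

Fix a layout $H$ and a clean link $(x,x')$ attaining $G_0$, and put $g=D_H(x,x')$. For a tournament $X$, let $H_X$ be obtained by replacing $x$ and $x'$ with $N$ consecutive copies of $X$. All new edges that are not inside a copy point forward.

**Lemma 6** *Let $s$ be sound and let $X$ have at most $h$ vertices. For $u,v$ in the same copy of $X$,*
$$\big|D_{H_X}(u,v)-(\operatorname{In}_X(v)-\operatorname{In}_X(u))\,g\big|\le|g|/4 .$$

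Before proving the lemmas, we derive the theorem from them.

**Proof of Theorem 1:** If $s$ is not sound, a tournament witnessing this proves the theorem. So assume that $s$ is sound.

By (1), $|g|\ge\gamma/2$. Let $u,v$ lie in one copy of $X$, with $\operatorname{In}_X(u)<\operatorname{In}_X(v)$. By Lemma 6, the difference $s_v-s_u$ in $H_X^+$ has the sign of $g$ and absolute value at least $3\gamma/8>\gamma/4$.

Suppose $g<0$, and take $X$ to be a single edge. All $N>35d$ copies of this edge are backedges in every ordering that follows $s$. But $\mathrm{OPT}(H_X^+)<7d$ by Lemma 3, which contradicts soundness. Hence $g>0$.

Now take $X=X^*$. Every ordering of $H_X^+$ that follows $s$ sorts each copy by indegree, so it has at least $(5-\epsilon/2)N\,\mathrm{OPT}(X)$ backedges. On the other hand,
$$\mathrm{OPT}(H_X^+)<7d+N\,\mathrm{OPT}(X)\le(1+\epsilon/10)N\,\mathrm{OPT}(X).$$
Since $(5-\epsilon)(1+\epsilon/10)<5-\epsilon/2$, the theorem follows. ∎

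It remains to prove Lemmas 2–6. We begin with an observation. Let $U$ be a tournament on $\{0,\dots,n-1\}$, and let $S$ be a vertex set with indicator vector $z$. The tournament with edge indicators
$$z_xz_yw_{xy}+z_x(1-z_y)+(1-z_x)(1-z_y)\mathbf 1_{x<y}$$
is isomorphic to $U[S]^+$. Therefore
$$\text{for } v\in S,\quad s_v(U[S]^+)\text{ is a polynomial of degree at most }2d\text{ in }z.\tag{2}$$

**Proof of Lemma 2:** Let $L=n-|T|\ge n/4$. Define $T_t$ for all $0\le t\le L$, and apply (2) to $U=T_L$. Any $t$ vertices of the run, together with $T$, induce a copy of $T_t$. By symmetrization, $r_v(T_t)$ is a polynomial in $t$ of degree at most $22d$ for each $v\in T$.

The same holds for $r_{y_1}(T_t)$ and $r_{y_t}(T_t)$ on $1\le t\le L$. To see this, always keep the first (respectively, last) vertex of the run of $U$, and symmetrize over the others.

Let $f(t)=D_{T_t}(u,v)$. In case (a), $(u,v)$ remains a link in every $T_t$. So $|f(t)|\le2^b\Gamma_j$, and $|f(t)|\le2^bG_j$ if the link is clean. Lemma 1(a) gives the claim.

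In case (b), the polynomial $D_{T_t}(y_1,y_t)$ vanishes at $t=1$, so it equals $(t-1)Q(t)$ for a polynomial $Q$. It is a sum over $t-1$ clean links, so $|Q(t)|\le2^bG_j$ for $2\le t\le L$.

Put $A(t)=f(t)-(t-1)Q(t)$. For $1\le t\le L$ this equals $D_{T_t}(u,y_1)+D_{T_t}(y_t,v)$, a sum over at most four links. Hence $|A(t)|\le4\cdot2^b\Gamma_j$. By Lemma 1(a),
$$A(t)-A(0)=O(t\eta2^b\Gamma_j),\qquad Q(0)=Q(2)+O(\eta2^bG_j).$$
Both claims now follow from $Q(2)=D_{T_2}(y_1,y_2)$ and
$$f(t)-f(0)=A(t)-A(0)+(t-1)Q(t)+Q(0).\qquad∎$$

**Proof of Lemma 3:** Let $\Lambda>0$ be the maximum in question. Suppose it is attained at a link $(u,v)$ of a layout $T$ with $m$ vertices and cost $b$. Since $\Lambda>0$, we have $m<n$.

Suppose $m>n/2$. Let $p(t)$ be the average of $s_v(S^+)-s_u(S^+)$ over the sublayouts $S$ induced by $u$, $v$ and $t$ other vertices. By (2) and symmetrization, $p$ has degree at most $2d$. Each $S$ has cost at most $b$ and level at most $j$. In it $(u,v)$ is a link, which is clean if it was clean in $T$. Thus
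$$|p(t)|\le2^b\Lambda(4/3)^{20d}\qquad\text{for integers }0\le t\le n/4-2.$$
Apply Lemma 1(b) with $k=2d$ and $q=\lfloor(n/4-2)/k\rfloor$, so that $kq\ge n/8$. We obtain
$$2^b\Lambda\,2^{20d}<|p(m-2)|\le2^b\Lambda(4/3)^{20d}(16e)^{2d}.$$
This is false, because $(3/2)^{10}>16e$.

Now let $j=0$ and suppose $b\ge7d$. This time let $p(t)$ be the average of $D(u,v)$ over the layouts obtained by keeping $t$ of the backedges and reversing the rest. Then $p$ has degree at most $d$, and $|p(t)|\le2^d\Lambda$ for $t=0,\dots,d$. Lemma 1(b) gives $2^b\le2^d(2eb/d)^d$, that is, $2^{b/d}\le4e\,b/d$. This fails for $b/d\ge7$. ∎

**Proof of Lemma 4:** Let $T$ be a layout with at most $3n/4$ vertices, cost $b$ and level at most $j+1$. Let $(u,v)$ be a link, and let $y$ belong to a window $W$.

Reorder $W$ by listing the vertices that beat $y$, then $y$, then the rest, and stop regarding $W$ as a window. The new layout has cost at most $b+h^2$ and level at most $j$, and $y$ is clean in it. So $y$ is a run of length one, and Lemma 2(a) gives
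$$D_T(u,v)-D_{T-y}(u,v)=O(\eta2^b\Gamma_j).\tag{3}$$
For a clean link, $G_j$ can replace $\Gamma_j$.

With the original ordering and windows, $T-y$ has cost $b$ and level at most $j$. By Lemma 3 we may apply (3) to a layout attaining $\Gamma_{j+1}$. This yields $\Gamma_{j+1}\le(1+O(\eta))\Gamma_j$, which is also trivially true if that layout has no window. In the same way, $G_{j+1}\le(1+O(\eta))G_j$.

Since $J\eta=O(d\eta)$ is small, the first claim follows. The second follows from at most $J$ applications of (3). ∎

**Proof of Lemma 5:** Let a link $(u,v)$ of a layout $T$ of cost $b$ attain $\Gamma_0$. Put $\ell=5(b+2)+1$. By Lemma 3, $|T|\le n/2$ and $\ell=O(d)$.

Insert a run $P$ of length $\ell$ just before $u$. Just after $v$, insert a run $Y$ of length $\ell$ and then one more vertex $z$. The ordering now reads
$$\dots,\;P,\;u,\;v,\;Y,\;z,\;\dots$$
Reverse the edges from $u$ and $v$ to $z$. Call the result $T'$. It has cost $b+2$.

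We write $\approx$ and $\lesssim$ for equality and inequality up to $O\big(d2^b(G_0+\eta\Gamma_0)\big)$. The links inside $P$ and $Y$ are clean. So in $T'$, all values of $r$ on $P$ are $\approx r_p$ and all values on $Y$ are $\approx r_y$, where $p$ and $y$ are the last vertices of $P$ and $Y$.

By soundness, some ordering of $T'^+$ follows $s$ and has fewer than $\ell$ backedges. All $\ell$ vertices of $P$ beat $u$, so one of them precedes $u$ in this ordering. Its value of $r$ is at most $r_u+\gamma/4$. By (1), this gives $r_p\lesssim r_u$. The same argument applies to the edges from $P$ to $v$, from $u$ and $v$ to $Y$, and from $Y$ to $z$. Hence
$$r_p\lesssim r_u\lesssim r_y\lesssim r_z\qquad\text{and}\qquad r_p\lesssim r_v\lesssim r_y .\tag{4}$$

By Lemma 2(b), $D_{T'}(p,z)\approx D_{T'-Y}(p,z)$. In $T'-Y$, move $z$ to just before $u$. The resulting layout is $T$ with the run $P\cup\{z\}$ inserted, so $(p,z)$ is a clean link in a layout of cost $b$. Thus $D_{T'}(p,z)\approx0$, and (4) gives $D_{T'}(u,v)\approx0$.

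Finally, two applications of Lemma 2(a) give $D_{T'}(u,v)\approx D_{T'-Y}(u,v)\approx D_T(u,v)$. Since $|D_T(u,v)|=2^b\Gamma_0$, we conclude that
$$\Gamma_0=O(dG_0)+O(d\eta)\,\Gamma_0 .$$
As $d\eta$ is small, the lemma follows. ∎

**Proof of Lemma 6:** Let $b$ be the cost of $H$, so that $|g|=2^bG_0$. Fix one copy of $X$ and regard all the others as windows. For a tournament $W$ on at most $h+1$ vertices, write $D^W$ for the function $D$ after the fixed copy is replaced by $W$.

Every ordering of $W$ gives a layout with at most $3n/4$ vertices, cost $b+O(1)$ and level at most $J$. By Lemmas 4 and 5, $\eta2^b\Gamma_J=O(d\eta|g|)$. In this proof, $\approx$ means equality up to $O(d\eta|g|)$.

Let $u,v,y\in W$ be distinct. As before, we can make $y$ clean by listing the vertices that beat it, then $y$, then the rest. The order within each of the two groups is ours to choose.

If $y$ beats both $u$ and $v$, or loses to both, we make $u$ and $v$ consecutive. Lemma 2(a) gives
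$$D^W(u,v)\approx D^{W-y}(u,v).\tag{5}$$

Call $u,v$ *twins* if every other vertex of $W$ beats both or loses to both. Let $u\to v$ be twins. By (5) we may delete the rest of $W$, after which $(u,v)$ is a clean link. By Lemma 4 we may then delete the windows. What remains is $H$, with $(u,v)$ in place of $(x,x')$. Hence
$$D^W(u,v)\approx g\qquad\text{for twins }u\to v.\tag{6}$$

Next suppose that $u\to y\to v$ and $|W|\le h$. Put $u$ just before $y$ and $v$ just after it. By Lemma 2(b), $D^W(u,v)-D^{W-y}(u,v)\approx D^{W'}(y_1,y_2)$, where $W'$ is $W$ with $y$ replaced by twins $y_1\to y_2$. So (6) gives
$$D^W(u,v)\approx D^{W-y}(u,v)+g.\tag{7}$$
If instead $v\to y\to u$, then (7) holds with $-g$ in place of $g$, by antisymmetry.

Now let $u\to v$ be an edge of $X$. Delete the other vertices of the copy one at a time using (5) and (7), and finish with (6). This gives
$$D^X(u,v)\approx\big(1+\#\{y\in X:u\to y\to v\}-\#\{y\in X:v\to y\to u\}\big)\,g .$$
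The coefficient of $g$ is $\operatorname{In}_X(v)-\operatorname{In}_X(u)$, and the error is at most $|g|/4$ once $c$ is small enough. ∎

## 4 A rating that improves on INCR-INDEG

We now show that the exponent $1/3$ in Theorem 1 cannot be raised above $1/2$.

**Theorem 2** *There is an absolute constant $\delta>0$ such that, for every $n\ge3$, some rating $s$ on $n$ vertices of degree $O(\sqrt n\log n)$ has the following property. For every unweighted $n$-vertex tournament $T$, every ordering sorted by $s$ has at most $(5-\delta)\mathrm{OPT}(T)$ backedges.*

The idea is to discount slightly those edges that the indegrees strongly contradict. If the analysis of INCR-INDEG has slack on $T$, a slight change does no harm. If it has almost none, we show that the discounted edges are mostly backedges of the optimal ordering.

We use the following constants, which we have not tried to optimize:
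$$\theta=\tfrac1{32},\qquad\beta=\tfrac{\theta}{72},\qquad\zeta=\tfrac{\beta^2}{50},\qquad\kappa=\tfrac{\zeta}{20},\qquad\delta=\tfrac{\kappa\zeta}{100}.$$

For an edge $u\to v$, let $a(u,v)=1+\#\{y:u\to y\to v\}$. Call the edge *doubtful* if $\operatorname{In}(u)-\operatorname{In}(v)>\theta a(u,v)$, and *very doubtful* if $\operatorname{In}(u)-\operatorname{In}(v)\ge2\theta a(u,v)$.

**Lemma 7** *There is an isomorphism-invariant family of polynomials $q_{uv}$ of degree $O(\sqrt n\log n)$, with values in $[0,1]$ on tournaments, such that the following holds for each edge $u\to v$. If the edge is very doubtful, then $q_{uv}\ge1-1/(10n^2)$. If it is not doubtful, then $q_{uv}\le1/(10n^2)$.*

Our rating is
$$s_v=\sum_{u\ne v}w'_{uv},\qquad\text{where}\quad w'_{uv}=w_{uv}-\delta w_{uv}q_{uv}+\delta w_{vu}q_{vu}.$$
The weights $w'$ satisfy the hypothesis of Fact 2.

For the analysis, name the vertices $0,\dots,n-1$ in an optimal order, and let $B=\mathrm{OPT}(T)$. Unless we say otherwise, forward edges and backedges refer to this order. Let $R_v$ count the backedges entering $v$, and $L_v$ those leaving $v$. Then
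$$\operatorname{In}(v)=v+R_v-L_v,\qquad\sum_vR_v=\sum_vL_v=B.$$

Give each vertex $v$ the *right slots* $v+1,\dots,v+2R_v$ and the *left slots* $v-1,\dots,v-2L_v$. Slots that fall outside the vertex set are included, so there are $4B$ slots in all.

A pair $u<v$ is *short* if $v-u\le2\max(R_u,L_v)$. A short pair *occupies* the right slot $v$ of $u$ if $R_u\ge L_v$, and otherwise the left slot $u$ of $v$. It is *tight* if $u\to v$ and $\operatorname{In}(u)\ge\operatorname{In}(v)-\kappa(v-u)$. A slot is *idle* if no tight pair occupies it. Let $Z$ be the number of idle slots, so that there are $4B-Z$ tight pairs.

**Lemma 8** *All but at most $B/4+Z$ backedges are very doubtful.*

**Lemma 9** *Every doubtful forward edge is short, and there are at most $B/4+9Z/\beta^2$ such edges.*

Two counting bounds will be useful. For $\lambda>0$ and real numbers $e_v$,
$$\#\{u<v:\ 2\max(R_u,L_v)<v-u\le(2+\lambda)\max(R_u,L_v)\}\le2\lambda B,\tag{8}$$
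$$\#\{u<v:\ e_u-e_v\ge\lambda(v-u)\}\le\frac2\lambda\sum_v|e_v|.\tag{9}$$
For (8), charge each pair to an end that attains the maximum. For (9), note that each counted pair has $v-u\le2e_u/\lambda$ or $v-u\le-2e_v/\lambda$.

**Proof of Theorem 2:** If $B=0$, no edge is doubtful. Then $|s_v-v|<1/2$ for all $v$, and sorting by $s$ is optimal. So let $B\ge1$.

Let $Q_b$ and $Q_f$ be the sums of $q_{uv}$ over the backedges and the forward edges. The errors in Lemma 7 add up to at most $B/20$, and there are at most $4B$ short pairs. So Lemmas 8 and 9 give
$$Q_b-Q_f\ge\frac{9B}{20}-\frac{10Z}{\beta^2},\qquad Q_b+Q_f\le6B .$$
An ordering sorted by $s$ has at most $B+I$ backedges, where $I$ is the number of forward edges $u\to v$ with $s_u\ge s_v$. We show that $I\le(4-\delta)B$.

First suppose $Z\le\zeta B$. Then $Q_b-Q_f\ge B/4$, and Fact 2 gives
$$\sum_v|s_v-v|\le2\big(B-\delta(Q_b-Q_f)\big)\le2B-\delta B/2 .$$
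Applying (9) with $e_v=s_v-v$ and $\lambda=1$ gives $I\le(4-\delta)B$.

Now suppose $Z>\zeta B$. Put $e_v=s_v-\operatorname{In}(v)$, so that $\sum_v|e_v|\le2\delta(Q_b+Q_f)\le12\delta B$. Consider an edge $u\to v$ counted by $I$.

- If $\operatorname{In}(u)\ge\operatorname{In}(v)-\kappa(v-u)$, then $(1-\kappa)(v-u)\le2\max(R_u,L_v)$. So the pair is either tight or counted in (8) with $\lambda=5\kappa/2$.
- Otherwise $e_u-e_v>\kappa(v-u)$, so the pair is counted in (9) with $\lambda=\kappa$.

Hence
$$I\le4B-Z+5\kappa B+24\delta B/\kappa\le(4-\zeta/2)B\le(4-\delta)B.\qquad∎$$

We now prove the three lemmas.

**Proof of Lemma 7:** We use two known results. First, for each fixed $\rho>0$, a quantum algorithm estimates the number of ones in an $m$-bit string within a factor $1\pm\rho$, with probability at least $2/3$, using $O(\sqrt m)$ expected queries [3, Theorem 15]. Second, the acceptance probability of a quantum algorithm that makes $k$ queries is a polynomial of degree at most $2k$ in the input bits [2].

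For an edge $u\to v$, let $a=a(u,v)$ and $a'=\#\{y:v\to y\to u\}$. Then $\operatorname{In}(u)-\operatorname{In}(v)=a'-a$. So we must distinguish $a'\ge(1+2\theta)a$ from $a'\le(1+\theta)a$.

It suffices to estimate the number of ones in each of the strings $(w_{uy}w_{yv})_y$ and $(w_{vy}w_{yu})_y$ with $\rho=1/200$. Cut each run off at 20 times the bound on its expected number of queries, and take medians of $O(\log n)$ runs. This achieves error probability at most $1/(10n^2)$ with $O(\sqrt n\log n)$ queries. Let $q_{uv}$ be the acceptance probability, averaged over all orders of the indices $y$. ∎

**Proof of Lemma 8:** Let $v\to u$ be a backedge, so $u<v$, and put $\rho=\max(R_u,L_v)$. Every path $v\to y\to u$ uses another backedge that leaves $v$ or enters $u$. Hence $a(v,u)\le2\rho$. Also $\operatorname{In}(v)-\operatorname{In}(u)\ge v-u-2\rho$. So the edge is very doubtful if $v-u\ge(2+4\theta)\rho$.

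Among the remaining backedges, at most $8\theta B=B/4$ are not short, by (8). Each short one occupies an idle slot, so there are at most $Z$ of these. ∎

**Proof of Lemma 9:** A doubtful forward edge $u\to y$ has $\operatorname{In}(u)>\operatorname{In}(y)$. Hence $y-u<R_u+L_y$, and the edge is short.

Call the right slots of $v$ a *side* of weight $R_v$, and its left slots a side of weight $L_v$. A side is *weak* if its number of idle slots exceeds $\beta$ times its weight. Weak sides have total weight at most $Z/\beta$.

The right slot $v$ of $u$ is *spoiled* if it is idle, or if the left side of $v$ is weak and $v-u\le3L_v$. Spoiled left slots are defined symmetrically. There are at most $Z+3Z/\beta\le4Z/\beta$ spoiled slots. A side is *bad* if its number of spoiled slots exceeds $\beta$ times its weight. Bad sides contain at most $8Z/\beta^2$ slots.

Discard the pairs that occupy slots of bad sides. Also discard the pairs $u<y$ with $y-u\le2\min(R_u,L_y)$. Each of the latter corresponds to a slot at both ends and leaves one of them idle, so there are at most $Z$ of them. In all, at most $9Z/\beta^2$ pairs are discarded.

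We claim that a side of weight $R\ge1$ that is not bad holds at most $9\beta R/\theta$ of the remaining doubtful forward edges. The weights sum to $2B$ and $18\beta/\theta=1/4$, so the claim proves the lemma. We treat the right side of a vertex $u$, with $R=R_u$. Left sides are symmetric.

Among the last $\lfloor\beta R\rfloor+1$ slots of this side there is an unspoiled slot $v$. It satisfies $(2-\beta)R\le v-u\le2R$ and $L_v\le R$. Since the pair $u<v$ is tight and $\kappa\le\beta$,
$$u+R\ge\operatorname{In}(u)\ge v-L_v-2\beta R .$$
Thus $L_v\ge(1-3\beta)R$. In particular $v-u\le3L_v$, so the left side of $v$ is not weak. We also have
$$\operatorname{In}(v)\ge v-R\ge\operatorname{In}(u)-\beta R.\tag{10}$$

Now let $u\to y$ be a remaining forward edge that occupies a right slot of $u$. Then $L_y\le R$ and $L_y<(y-u)/2$. Set aside those $y$ with $y-u\le8\beta R/\theta$, and those that are idle left slots of $v$. Together these number at most $9\beta R/\theta$. We show that no other $y$ gives a doubtful edge.

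If $y\ge v$, then $\operatorname{In}(y)\ge v-R$. If $y<v$, then $v-y\le2R-8\beta R/\theta\le2L_v$. In this case $y$ is a left slot of $v$ that is not idle, so $\operatorname{In}(y)\ge\operatorname{In}(v)-2\beta R$. In both cases (10) gives
$$\operatorname{In}(u)-\operatorname{In}(y)\le3\beta R .$$

Finally, a vertex between $u$ and $y$ that beats $u$ is an idle right slot of $u$, so there are at most $\beta R$ such vertices. Therefore
$$a(u,y)\ge(y-u)-\beta R-L_y>\frac{y-u}2-\beta R>\frac{3\beta R}\theta .$$
So $u\to y$ is not doubtful, which proves the claim. ∎

## 5 Conclusions and open problems

With arbitrary tie-breaking, the least degree of a rating that improves the factor 5 by a small constant lies between $\Omega(n^{1/3})$ and $O(\sqrt n\log n)$. We do not know the correct exponent. Our lower bound pays $d^2/n$ for Markov's inequality, and a further factor $d$ because the extremal layout may have on the order of $d$ backedges.

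The constant $\delta$ in Theorem 2 is about $10^{-20}$, and it would be interesting to find the best guarantee at that degree. Theorem 1 also leaves open the case of polynomials that depend on the vertex names, and the case of quotients of low degree ratings.

## A Proof of Lemma 1

(a) Let $M'$ be the maximum of $|p|$ on $[0,L]$. Markov's inequality for polynomials says that $|p'|\le2k^2M'/L$ on this interval. Every point of the interval is within distance 2 of one of $2,3,\dots,L$. Hence
$$M'\le M+4k^2M'/L\le M+M'/2 .$$
So $M'\le2M$, and $|p'|\le4k^2M/L$ on $[0,L]$.

(b) For $x\ge kq$ and $0\le i\le k$ we have $|x-iq|\le x$. Lagrange interpolation gives
$$|p(x)|\le M\sum_{i=0}^k\frac{(x/q)^k}{i!\,(k-i)!}=M\,\frac{(2x/q)^k}{k!}\le M\Big(\frac{2ex}{kq}\Big)^k.\qquad∎$$

## B Proof of Corollary 2

If a function is everywhere within $\gamma(s)/8$ of $s$, then every ordering sorted by that function follows $s$. By Theorem 1, it suffices to find such an $s$ of degree $O(\log n)$ with $\gamma(s)>0$. Both methods favor large values, so we negate them.

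Let $A=(w_{uv})$. Katz's index is $\sum_{j\ge1}(\alpha/n)^jA^j\mathbf 1$. Let $-s$ be the sum of the terms with $j\le d$. The truncation error is at most $\alpha^{d+1}/(1-\alpha)$. On the transitive tournament, every term is at least as large at the first vertex as at the second. The term $j=1$ gives $\gamma(s)\ge\alpha/n$. So $d=O(\log n)$ suffices.

A step of MC4 picks a uniformly random vertex and moves there if it beats the current vertex. The transition matrix $M$ has entries of degree at most 1. Suppose that at each step the walk instead restarts, with probability $\alpha$, from the uniform distribution $\mu$. The method sorts by the stationary distribution, which is $\alpha\sum_{j\ge0}(1-\alpha)^j\mu M^j$.

Again let $-s$ be the sum of the terms with $j\le d$. The truncation error is at most $(1-\alpha)^{d+1}$. On the transitive tournament, $\mu M^j$ is the distribution of the best of $j+1$ uniform samples. Its values at the first two vertices differ by
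$$1-2(1-1/n)^{j+1}+(1-2/n)^{j+1}.$$
This is nonnegative by convexity, and it equals $2/n^2$ for $j=1$. Hence $\gamma(s)\ge2\alpha(1-\alpha)/n^2$, and $d=O(\log n)$ suffices here too. ∎
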